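# Mediator-Based Reward Design under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A mediator between the action and the reward lets a bandit algorithm replace a noisy reward by a cleaner one. The existing regret guarantee for this idea assumes that no hidden variable affects both the mediator and the reward. Without that assumption, the learned surrogate can rank the actions backwards. We remove the assumption and determine the cost of doing so.

Our reward design agent tolerates arbitrary additive confounding, adversarial contexts and a drifting mediator. It needs only second moments and no identification condition, and the reward noise in its regret bound is never multiplied by the number of actions. For $K$ arms, a $d$-dimensional mediator of scale $\tau$, and reward noise $\sigma\ge\tau$, we then find the minimax regret up to logarithms for all parameter values. It equals $\min\{\tau T,\sqrt{\Lambda T}\}$, where

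$$\Lambda=\min\{\sigma^2K,\ \tau^2K\sqrt d+\sigma\tau d\sqrt K+\sigma^2d\}$$

in stationary environments, and $\Lambda=\min\{\sigma^2K,\ \tau^2Kd+\sigma^2d\}$ when the mediator may drift.

## 1. Introduction

In mobile health and advertising, the outcome of interest is often much noisier than the intermediate variables through which an action works. A prompt lowers stress, lower stress reduces smoking, and the first effect is easier to measure than the second. Reward design exploits this by training the decision maker on a function of the **mediator**.

The paper *Mediator-Based Reward Design in Online Contextual Bandit* (Anonymous; MRD below) learns such a function online. It regresses the reward on the context and the mediator and passes the fitted value to an adversarial bandit oracle. With $K$ actions, context dimension $d_S$ and mediator dimension $d$, it reports regret

$$\tilde O\Big(\sigma_\omega\sqrt{d_SKT}+\sigma_\epsilon\sqrt{(d_S+d)T}+\mathcal ET\Big).\tag{1}$$

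Here $\sigma_\omega$ is the mediator noise, $\sigma_\epsilon$ is the reward noise, and $\mathcal E$ measures the direct effect of the action. The gain is that $\sigma_\epsilon$ no longer multiplies $\sqrt K$.

MRD stresses that it assumes **causal sufficiency**. This is hard to defend in its own example, since an unrecorded quarrel can affect both stress and smoking. Randomizing the action does not remove such confounding, which is a classical source of the surrogate paradox (Chen et al., 2007). Offline methods address it by using past experiments as instruments (Bibaut et al., 2024). A bandit algorithm must create its own instruments and pay for them in regret, and they may be arbitrarily weak. We ask whether the benefit of reward design survives, and how large it can be. Appendix A discusses further related work.

**Contributions.** First, we construct a reward design agent that keeps the reward noise separate from $K$ under hidden confounding, for any finite policy class and against an adaptive adversary (Theorem 1). Second, we combine it with linear bandit oracles to cover the model of MRD (Theorem 2). Third, we determine the minimax regret for $K$ arms, with and without stationarity (Theorem 3). With many arms and a noisy reward, confounding costs a factor $d^{1/4}$ in stationary environments and $d^{1/2}$ in drifting ones.

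## 2. Problem Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $Q^+$ for the pseudoinverse. The letters $c,C$ denote positive universal constants. The symbols $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors.

**Contextual bandit with confounded mediators.** In round $t\le T$, the learner sees a context $S_t$, picks $A_t\in[K]$, and observes $M_t\in\mathbb R^d$ and $R_t\in\mathbb R$. We take $K,T\ge2$. The vector $M_t$ may be any known feature map of the context and the raw mediators.

Let $\mathcal H_t$ be the history up to and including $S_t$. The context may depend arbitrarily on the past, and the law of $(M_t,R_t)$ under each action may depend arbitrarily on $\mathcal H_t$. We write $\mathbb E_{t,a}$ for expectation under the law attached to action $a$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_t]$.

**Assumption 1 (Mediation).** *There is a fixed unknown $\theta$ with $\|\theta\|\le1$ such that $\epsilon_t=R_t-\theta^\top M_t$ satisfies*

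$$|\mathbb E_{t,a}\epsilon_t-b_t|\le\mathcal E\quad\text{for all }t,a,$$

*where the unknown $\mathcal H_t$-measurable baseline $b_t$ does not depend on $a$.*

**Assumption 2 (Second moments).** *For some $0<\tau\le\sigma$ and $B>0$, and all $t,a$,*

$$\mathbb E_{t,a}M_tM_t^\top\preceq\tau^2I,\qquad \mathbb E_{t,a}\|M_t\|^2\le B^2,\qquad \mathbb E_{t,a}\epsilon_t^2\le\sigma^2.$$

One may always take $B^2=d\tau^2$. The learner knows $\tau,\sigma,B,\mathcal E$ and $T$. **The dependence between $\epsilon_t$ and $M_t$ is unrestricted**, and $\theta$ need not be identifiable.

After rescaling, the linear working model of MRD satisfies both assumptions, even when its two noise terms are correlated. Its context effect becomes $b_t$. Our moments are uncentered, so $\tau$ includes the mean of the mediator and $\sigma$ includes the baseline.

**Policy and regret.** Let $\mu_t(a)=\mathbb E_{t,a}R_t$, extended linearly to distributions over actions. Then $|\mu_t(a)|\le2\sigma$. For a class $\Pi$ of maps from contexts to actions, define

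$$\mathrm{Regret}_T=\sup_{\pi\in\Pi}\mathbb E\sum_{t=1}^T\big(\mu_t(\pi(S_t))-\mu_t(A_t)\big).$$

**Failure of the regression surrogate.** Let $A\in\{\pm1\}$ and let $U\sim N(0,1)$ be hidden. Set $M=A+2U$ and $R=M-4U$. The action has no direct effect, and $+1$ is optimal. Under every policy, however, $\mathrm{Cov}(M,R)=\mathrm{Var}(A)-4<0$. The regression slope is negative, so the regression surrogate prefers the wrong action.

## 3. Online Reward Learning under Confounding

### 3.1. Online Reward Design Agent

The agent keeps a finite set $\mathcal I$ of candidates with positive weights $\nu_i$ summing to one. Candidate $i$ proposes an action distribution $q_i$ and its own surrogate $\theta_i^\top M$, with $\|\theta_i\|\le1$. The action is drawn from $p=\sum_i\nu_iq_i$. We suppress the round index when possible.

For $p(a)>0$, put $z_i=(1,\theta_i^\top)^\top$ and

$$w_i(a)=\frac{q_i(a)}{p(a)},\qquad h_i(a)=z_i^\top\Big(\sum_j\nu_jz_jz_j^\top\Big)^{+}\sum_j\nu_jw_j(a)z_j.$$

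Thus $i\mapsto h_i(a)$ is the $L^2(\nu)$ projection of the importance weight $i\mapsto w_i(a)$ onto the affine functions of $\theta_i$. The designed reward of candidate $i$ is

$$\tilde R_i=w_i(A_t)\,\theta_i^\top M_t+h_i(A_t)\,(R_t-\theta_i^\top M_t).\tag{2}$$

The clean surrogate receives the full importance weight, while the noisy residual receives only the projected weight. The regression defining $h$ runs across candidates and never uses the current mediator, so confounding cannot bias it.

Define $D_i=(w_i(A_t)-h_i(A_t))M_t$ and

$$W_i=\sum_ap(a)w_i(a)^2,\quad H_i=\sum_ap(a)h_i(a)^2,\quad N_i=\sum_ap(a)(w_i(a)-h_i(a))^2.$$

**Proposition 1 (Properties of the designed reward).**

*(a) $\sum_i\nu_i\tilde R_i=R_t$.*

*(b) $\mathbb E_t\tilde R_i^2\le2\tau^2W_i+18\sigma^2H_i$. Moreover, $\sum_i\nu_iN_i\le\sum_i\nu_iW_i\le K$ and $\sum_i\nu_iH_i\le d+1$.*

*(c) For every pair $(\theta,\mathcal E)$ satisfying Assumption 1,*

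$$\mathbb E_t\tilde R_i\ge\mu_t(q_i)-(\theta-\theta_i)^\top\mathbb E_tD_i-\mathcal E\big(\sqrt d+H_i/\sqrt d\big).$$

The proof is in Appendix B. The vector $D_i$ is the gradient of (2) in $\theta_i$ with $w$ and $h$ held fixed. Each candidate can therefore use gradient ascent to seek the surrogate that scores it highest. By (c), its total score is then at least about its true value. By (a), the weighted average score is always exactly the reward collected. Neither fact requires learning $\theta$.

### 3.2. The Need for a Variance Bonus

Part (b) controls the second moments only on average, and the best candidate may have a large one. We compensate each candidate for its own variance. Let $\psi(u)=u+\sqrt{1+u^2}$. Given a rate $\eta$, scores $g_{t,i}$ and bonuses $x_{t,i}\ge0$, start from the uniform distribution and update

$$\nu_{t+1,i}\propto\nu_{t,i}m_{t,i},\qquad m_{t,i}=\begin{cases}\psi(\eta g_{t,i})\,e^{x_{t,i}}&x_{t,i}\le1,\\ e&x_{t,i}>1.\end{cases}\tag{3}$$

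**Lemma 1.** *Consider any filtration in which $\nu_t,x_t$ are known at time $t$ and $g_t$ is known at time $t+1$. Write $\mathbb E_t$ for its conditional expectations, and suppose $x_{t,i}\ge\eta^2\mathbb E_tg_{t,i}^2$. With $\chi_{t,i}=\mathbf 1\{x_{t,i}\le1\}$, every $i$ satisfies*

$$\mathbb E\sum_t\Big[\chi_{t,i}\Big(\mathbb E_tg_{t,i}+\frac{x_{t,i}}{2\eta}\Big)+\frac{1-\chi_{t,i}}\eta\Big]\le\frac{\log|\mathcal I|}\eta+\mathbb E\sum_{t,j}\nu_{t,j}\Big(\mathbb E_tg_{t,j}+\frac{6x_{t,j}}\eta\Big).$$

Our basic bonus is

$$x_i^0=\eta^2(2\tau^2W_i+18\sigma^2H_i)+2\eta\mathcal EH_i/\sqrt d.\tag{4}$$

**Algorithm 1: Reward design under confounding**

*Input:* a finite class $\Pi$ and rates $\eta,\lambda$. Set $\mathcal I=\Pi$ and $\theta_\pi=0$ for every $\pi$. In each round:

1. Observe $S_t$, let $q_\pi$ be the point mass at $\pi(S_t)$, and play $A_t\sim p$.
2. Observe $(M_t,R_t)$ and form the designed rewards (2).
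3. Apply (3) with $g_\pi=\tilde R_\pi$ and $x_\pi=x_\pi^0+\eta\lambda B^2N_\pi$.
4. For each $\pi$ with $x_\pi\le1$, replace $\theta_\pi$ by the projection of $\theta_\pi+\lambda D_\pi$ onto the unit ball.

Each round takes time polynomial in $|\Pi|$, $K$ and $d$.

### 3.3. Regret Analysis

Write $\Phi=\tau^2K+\sigma^2d$.

**Theorem 1 (Regret of Algorithm 1).** *Let Assumptions 1 and 2 hold and let $|\Pi|\ge2$. With $\eta=\frac12\sqrt{\log|\Pi|/(\Phi T)}$ and $\lambda=1/(B\sqrt{KT})$,*

$$\mathrm{Regret}_T\le110\sqrt{(\tau^2K+\sigma^2d)\,T\log|\Pi|}+7B\sqrt{KT}+25\sqrt d\,\mathcal ET.$$

Ignoring the mediator gives regret of order $\sigma\sqrt{KT\log|\Pi|}$. Theorem 1 replaces $K$ by $d$ in the term carrying the reward noise. If $\|M_t\|\le\tau$, we may take $B=\tau$. The terms involving $K$ then have the same order as the regret bound of Exp4 run on the true surrogate $\theta^\top M_t$.

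The roles can also be exchanged. Each candidate can hold a fixed surrogate and learn its policy with its own bandit oracle. This covers the setting of MRD, whose oracle RealLinExp3 likewise uses the context distribution.

**Theorem 2 (Linear mediators).** *Let Assumptions 1 and 2 hold. Suppose $S_t$ is drawn independently of the past from a known distribution on the unit ball of $\mathbb R^{d_S}$. Suppose also that $\mathbb E_{t,a}M_t=\Gamma_{t,a}S_t$, with $\Gamma_{t,a}$ determined before $S_t$ is drawn. Then some algorithm achieves, against all measurable policies,*

$$\mathrm{Regret}_T\le C\Big(\tau\sqrt{KT(d_S\log K+d\log T)}+\sigma d\sqrt{T\log T}+\sqrt d\,\mathcal ET\Big).$$

For fixed $d$, this recovers the dependence of (1) on $K$ and $T$ and removes $d_S$ from the reward-noise term. It also avoids the fixed policy and well-conditioned design used in the proof of (1). The algorithm keeps up to $(3T)^d$ oracles, so it is suited only to small $d$. Appendices C and D prove the two theorems.

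## 4. The Price of Confounding

The term $B\sqrt{KT}$ in Theorem 1 can be as large as $\tau\sqrt{dKT}$. We show that it cannot be improved in general, and that stationarity removes part of it.

Take no contexts, $\Pi=[K]$, $\mathcal E=0$ and $B^2=d\tau^2$. Let $\mathfrak R^{\rm drift}_T$ be the minimax regret over all environments satisfying Assumptions 1 and 2. Let $\mathfrak R^{\rm stat}_T$ be the minimax regret over those in which each arm has a fixed law.

**Theorem 3 (Minimax regret).** *For all $K,T\ge2$, $d\ge1$ and $0<\tau\le\sigma$,*

$$\mathfrak R^{\rm stat}_T=\tilde\Theta\Big(\min\big\{\tau T,\sqrt{\Lambda_{\rm stat}T}\big\}\Big),\qquad \mathfrak R^{\rm drift}_T=\tilde\Theta\Big(\min\big\{\tau T,\sqrt{\Lambda_{\rm drift}T}\big\}\Big),$$

*where the hidden factors are polylogarithmic in $KT$ and*

$$\begin{aligned}\Lambda_{\rm stat}&=\min\big\{\sigma^2K,\ \tau^2K\sqrt d+\sigma\tau d\sqrt K+\sigma^2d\big\},\\ \Lambda_{\rm drift}&=\min\big\{\sigma^2K,\ \tau^2Kd+\sigma^2d\big\}.\end{aligned}$$

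*Polynomial-time algorithms attain the upper bounds. Both lower bounds hold with Gaussian noise and with mean rewards that are constant in time.*

The terms have the following sources.

1. The term $\sigma^2d$ is the usual cost of a linear bandit.
2. The term $\tau^2K\sqrt d$ arises because mediator noise no longer reveals $\theta$. Each arm must be tested for an effect in an unknown direction.
3. The term $\sigma\tau d\sqrt K$ arises when every arm moves the mediator. The learner must divide its effort between learning part of $\theta$ and screening arms with that part. This term dominates when, for example, $K=d^{3/2}$ and $\sigma^2=d\tau^2$.
4. The term $\tau^2Kd$ arises because slight serial dependence, in directions irrelevant to the reward, can hide the best arm.

For long horizons, a confounded mediator therefore improves on $\sigma\sqrt{KT}$ exactly when $K\gg d$ and the noise ratio $\sigma/\tau$ exceeds a threshold, up to logarithms. The threshold is $\max\{d^{1/4},d/\sqrt K\}$ under stationarity and $\sqrt d$ under drift.

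For comparison, suppose the noises are sub-Gaussian and $\epsilon_t$ is centered given the mediator. One can then feed Exp3 a clipped upper confidence bound on $\theta^\top M_t$. The standard analysis of Abbasi-Yadkori et al. (2011) gives regret $\tilde O(\tau\sqrt{KT}+\sigma d\sqrt T)$, with or without drift. For $\sigma\ge\tau\sqrt d$, $K\ge\sigma^2d^2/\tau^2$ and $T\ge dK$, the rates are:

| | Stationary | Drifting |
|---|---|---|
| Unconfounded | $\tau\sqrt{KT}$ | $\tau\sqrt{KT}$ |
| Confounded | $d^{1/4}\,\tau\sqrt{KT}$ | $d^{1/2}\,\tau\sqrt{KT}$ |

Appendices E and F prove Theorem 3.

## 5. Conclusion

Mediator-based reward design does not need causal sufficiency. Projected importance weights preserve its benefit without identifying the mediator's effect. Confounding does have a price, which we determined up to logarithms for $K$ arms. Our results assume that the mediator acts additively through $d$ known features. For general policy classes, we have not determined the optimal joint dependence on $d$ and $\log|\Pi|$.

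## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Abouei, A. M., Shahverdikondori, M., Emamjomeh, E., and Kiyavash, N. Best arm identification with unknown post-action context distribution. arXiv:2611.33024, 2026.

Agarwal, A., Luo, H., Neyshabur, B., and Schapire, R. Corralling a band of bandit algorithms. *COLT*, 2017.

Angrist, J., Imbens, G., and Krueger, A. Jackknife instrumental variables estimation. *J. Applied Econometrics*, 1999.

Anonymous (MRD). Mediator-based reward design in online contextual bandit. Manuscript submitted to ICML.

Athey, S., Chetty, R., Imbens, G., and Kang, H. The surrogate index. NBER working paper, 2019.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM J. Computing*, 2002.

Beygelzimer, A., Langford, J., Li, L., Reyzin, L., and Schapire, R. Contextual bandit algorithms with supervised learning guarantees. *AISTATS*, 2011.

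Bibaut, A., Kallus, N., Ejdemyr, S., and Zhao, M. Long-term causal inference with imperfect surrogates using many weak experiments, proxies, and cross-fold moments. arXiv:2311.04657, 2023.

Bibaut, A., Kallus, N., and Lal, A. Nonparametric jackknife instrumental variable estimation and confounding robust surrogate indices. arXiv:2406.14140, 2024.

Bilodeau, B., Wang, L., and Roy, D. Adaptively exploiting d-separators with causal bandits. *NeurIPS*, 2022.

Catoni, O. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.

Chen, H., Geng, Z., and Jia, J. Criteria for surrogate end points. *JRSS B*, 2007.

Cohen, M., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. Uniform sampling for matrix approximation. *ITCS*, 2015.

Dani, V., Hayes, T., and Kakade, S. The price of bandit information for online optimization. *NeurIPS*, 2007.

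Della Vecchia, R. and Basu, D. Stochastic online instrumental variable regression: regrets for endogeneity and bandit feedback. arXiv:2302.09357, 2023.

Drazkowski, H., Lee, W.-C., Orabona, F., and Seldin, Y. Best-of-both-worlds causal bandits with mediator feedback. arXiv:2612.48989, 2027.

Dudík, M., Langford, J., and Li, L. Doubly robust policy evaluation and learning. *ICML*, 2011.

Gabbianelli, G., Papini, M., and Neu, G. Online learning with off-policy feedback. arXiv:2207.08956, 2022.

Ingster, Y. and Suslina, I. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

Kallus, N. Instrument-armed bandits. *ALT*, 2018.

Krishnamurthy, A., Wu, Z. S., and Syrgkanis, V. Semiparametric contextual bandits. *ICML*, 2018.

Liu, Z., Attias, I., and Roy, D. Causal bandits: the Pareto optimal frontier of adaptivity, a reduction to linear bandits, and limitations around unknown marginals. *ICML*, 2024.

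Lu, Y., Meisami, A., Tewari, A., and Yan, W. Regret analysis of bandit problems with causal background knowledge. *UAI*, 2020.

Neu, G. and Olkhovskaya, J. Efficient and robust algorithms for adversarial linear contextual bandits. *COLT*, 2020.

Russo, D. and Van Roy, B. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

Zhang, J., Chen, Y., and Singh, A. Causal bandits: online decision-making in endogenous settings. arXiv:2211.08649, 2022.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A. Related Work

**Surrogates under confounding.** MRD builds on the surrogate index of Athey et al. (2019). Bibaut et al. (2023, 2024) allow confounding and treat past experiments as many weak instruments, following Angrist et al. (1999). Assumption 1 is a sequential version of their moment condition. They study estimation from a fixed design, whereas we study regret under a design chosen by the learner.

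**Bandits with mediators.** Lu et al. (2020), Bilodeau et al. (2022), Liu et al. (2024) and Drazkowski et al. (2027) obtain gains when the mediator separates the action from the reward and its law under each action is at least approximately known. Abouei et al. (2026) treat unknown laws but keep the separation. Mediator–reward confounding breaks that separation. Liu et al. show that unknown laws rule out a better worst-case rate for rewards in $[0,1]$, which agrees with Theorem 3 at $\tau=\sigma$.

**Bandits with instruments.** Kallus (2018), Zhang et al. (2022) and Della Vecchia and Basu (2023) study endogeneity under other protocols. The last paper assumes instrument relevance and obtains regret $\tilde O(\sqrt{dd_zT})$ with $d_z$ instruments. Using arm indicators as instruments gives $d_z=K$, so that rate does not improve on ignoring the mediator. Action-independent baselines appear in Krishnamurthy et al. (2018).

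**Techniques.** The reward (2) has the doubly robust form of Dudík et al. (2011) and Bibaut et al. (2024). To our knowledge, projecting the weights across candidate surrogates and letting each policy optimize its own surrogate are new. The bound $d+1$ in Proposition 1 is related to calculations of Dani et al. (2007) and Russo and Van Roy (2016).

Update (3) combines exponential weights and variance bonuses (Auer et al., 2002; Beygelzimer et al., 2011) with an influence function in the style of Catoni (2012). Theorem 2 adapts the oracle of Neu and Olkhovskaya (2020), as Gabbianelli et al. (2022) do for off-policy data, and aggregates oracles in the spirit of Agarwal et al. (2017). Appendix E uses the sampling argument of Cohen et al. (2015). The $\sqrt d$ detection threshold is classical (Ingster and Suslina, 2003).

## B. Proofs of Proposition 1 and Lemma 1

### B.1. Proposition 1

(a) For each $a$, the residual $w(a)-h(a)$ is orthogonal in $L^2(\nu)$ to the constants and to each coordinate of $\theta_i$. Also $\sum_i\nu_iw_i(a)=1$. Hence

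$$\sum_i\nu_i\tilde R_i=\sum_i\nu_i(w_i-h_i)\theta_i^\top M_t+R_t\sum_i\nu_ih_i=R_t.$$

(b) We have $\mathbb E_{t,a}(\theta_i^\top M_t)^2\le\tau^2$ and $\mathbb E_{t,a}(R_t-\theta_i^\top M_t)^2\le(\sigma+2\tau)^2\le9\sigma^2$. This gives the first claim. By Pythagoras,

$$\sum_i\nu_iN_i\le\sum_i\nu_iW_i=\sum_{a}\sum_i\frac{\nu_iq_i(a)^2}{p(a)}\le K.$$

Let $\phi_1,\dots,\phi_r$, with $r\le d+1$, be an $L^2(\nu)$-orthonormal basis of the affine functions of $\theta_i$. Since $(\nu_jw_j(a))_j$ is a probability vector, Jensen's inequality gives

$$\sum_i\nu_ih_i(a)^2=\sum_{k}\Big(\sum_j\nu_jw_j(a)\phi_k(j)\Big)^2\le\sum_{k,j}\nu_jw_j(a)\phi_k(j)^2.$$

Averaging over $a\sim p$ turns the right side into $r$.

(c) Rearranging (2) gives

$$\tilde R_i=w_i(A_t)\theta^\top M_t+h_i(A_t)\epsilon_t-(\theta-\theta_i)^\top D_i.$$

The projection is linear and fixes constants, so $\sum_ap(a)h_i(a)=1$. In particular $H_i\ge1$. By Assumption 1 and Cauchy–Schwarz,

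$$\mathbb E_t[h_i(A_t)\epsilon_t]\ge b_t-\mathcal E\sqrt{H_i},\qquad \mathbb E_t[w_i(A_t)\theta^\top M_t]\ge\mu_t(q_i)-b_t-\mathcal E.$$

Finally, $1+\sqrt{H_i}\le2\sqrt{H_i}\le\sqrt d+H_i/\sqrt d$. ∎

### B.2. Lemma 1

We have $0<\psi(u)\le1+u+u^2/2$ and $\psi(u)\psi(-u)=1$. Therefore $\log\psi(u)\ge u-u^2/2$ for all real $u$.

Drop the indices and put $y=\eta\mathbb E_tg$, so that $|y|\le\sqrt x$. If $x\le1$, then

$$\mathbb E_t\log m\ge y+x/2,\qquad \mathbb E_tm\le(1+y+x/2)(1+2x)\le1+y+6x.$$

If $x>1$, then $\log m=1$, and $m=e\le1+y+6x$ because $y\ge-x$.

Thus the normalizer $Z_t=\sum_j\nu_{t,j}m_{t,j}$ satisfies $\mathbb E_t\log Z_t\le\sum_j\nu_{t,j}(y_{t,j}+6x_{t,j})$. Since $\nu_{T+1,i}\le1$,

$$\sum_t\log m_{t,i}\le\log|\mathcal I|+\sum_t\log Z_t.$$

Take expectations and divide by $\eta$. ∎

## C. Proof of Theorem 1

If $\log|\Pi|>T$, the trivial bound $4\sigma T$ suffices. Otherwise $1/\eta\ge2\sigma\ge\mu_t(a)$ for all $t,a$.

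Fix $\pi$ and write $\chi_t=\chi_{t,\pi}$, which is $\mathcal H_t$-measurable. Expanding $\|\theta_{t+1,\pi}-\theta\|^2$ and telescoping, as in Zinkevich (2003), gives

$$\sum_t\chi_t(\theta-\theta_{t,\pi})^\top D_{t,\pi}\le\frac1{2\lambda}+\frac\lambda2\sum_t\chi_t\|D_{t,\pi}\|^2.$$

We have $\mathbb E_t\|D_\pi\|^2\le B^2N_\pi$ and $x_\pi/(2\eta)\ge\lambda B^2N_\pi/2+\mathcal EH_\pi/\sqrt d$. Proposition 1(c) therefore yields

$$\mathbb E\sum_t\chi_t\Big(\mathbb E_t\tilde R_{t,\pi}+\frac{x_{t,\pi}}{2\eta}\Big)\ge\mathbb E\sum_t\chi_t\mu_t(\pi(S_t))-\frac1{2\lambda}-\sqrt d\,\mathcal ET.$$

Lemma 1 applies by Proposition 1(b). Each round with $\chi_t=0$ contributes $1/\eta\ge\mu_t(\pi(S_t))$ to its left side. For its right side, we use Proposition 1(a) and the following consequence of (b):

$$\sum_j\nu_jx_j^0/\eta\le36\eta\Phi+4\sqrt d\,\mathcal E.\tag{5}$$

Together with $\sum_j\nu_jN_j\le K$, these facts give

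$$\mathrm{Regret}_T\le\frac{\log|\Pi|}\eta+216\,\eta\Phi T+\frac1{2\lambda}+6\lambda B^2KT+25\sqrt d\,\mathcal ET.$$

Substituting $\eta$ and $\lambda$ completes the proof. ∎

## D. Proof of Theorem 2

**The algorithm.** Let $\{\theta_i\}$ be a $(1/T)$-net of the unit ball with at most $(3T)^d$ points. Since $\|\mathbb E_{t,a}M_t\|\le\tau$, some net point $\theta_{i^*}$ satisfies Assumption 1 with $\mathcal E'=\mathcal E+\tau/T$. Set

$$\eta=\frac12\sqrt{\frac{d\log(3T)}{\Phi T}}\le\frac1{2\sigma},\qquad\lambda=\frac1\tau\sqrt{\frac{\log K}{Kd_ST}}\le\frac1\tau.$$

Candidate $i$ keeps a policy $q_i(a\mid s)$, initially uniform. The learner plays $p(a\mid s)=\sum_i\nu_iq_i(a\mid s)$. With $\mathbb E_S$ denoting the average over a fresh context, put

$$\Sigma_a=\mathbb E_S[p(a\mid S)SS^\top],\qquad \Xi_i=\mathbb E_S\sum_aq_i(a\mid S)\,S^\top\Sigma_a^+S.$$

Then $\sum_i\nu_i\Xi_i\le Kd_S$. Update $\nu$ by (3), with scores (2) and bonuses

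$$x_i=\mathbb E_Sx_i^0+12\eta\lambda\tau^2\Xi_i,$$

where (4) is computed with $\mathcal E'$. These bonuses are determined before $S_t$ is drawn.

If $x_i\le1$, update each $q_i(\cdot\mid s)$ by (3) over the actions, with rate $\lambda$ and

$$g_a(s)=s^\top\Sigma_a^+S_t\,\mathbf 1\{A_t=a\}\,\theta_i^\top M_t,\qquad x_a(s)=\lambda^2\tau^2s^\top\Sigma_a^+s.$$

Otherwise leave $q_i$ unchanged, which amounts to zero scores and zero bonuses.

**Oracle regret.** Both uses of Lemma 1 below condition on the history before $S_t$. All action probabilities are positive, so the range of $\Sigma_a$ is the span of the context support. For $s$ in that support, $g_a(s)$ has conditional mean $\theta_i^\top\Gamma_{t,a}s\le\tau\le1/\lambda$. Its conditional second moment is at most $x_a(s)/\lambda^2$.

Fix a policy $\pi$ and write $\chi_t=\chi_{t,i^*}$. Apply Lemma 1 to oracle $i^*$ at context $s$ with comparator $\pi(s)$, and integrate over $s$. Since $\chi_t$, $q_{t,i^*}$ and $\Gamma_{t,a}$ are jointly independent of $S_t$, Assumption 1 gives

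$$\mathbb E\sum_t\chi_t\big[\mu_t(\pi(S_t))-\mu_t(q_{t,i^*}(\cdot\mid S_t))\big]\le\frac{\log K}\lambda+6\lambda\tau^2\,\mathbb E\sum_t\chi_t\Xi_{t,i^*}+2\mathcal E'T.$$

**True regret.** Apply Lemma 1 to $\nu$ with comparator $i^*$. In Proposition 1(c), take the pair $(\theta_{i^*},\mathcal E')$, so that the term containing $D_{i^*}$ vanishes. The bonus $x_{i^*}/(2\eta)$ covers both $6\lambda\tau^2\Xi_{i^*}$ and $\mathcal E'\,\mathbb E_SH_{i^*}/\sqrt d$. Rounds with $\chi_t=0$ are handled as in Appendix C. Using (5),

$$\mathrm{Regret}_T\le\frac{d\log(3T)}\eta+216\,\eta\Phi T+\frac{\log K}\lambda+72\lambda\tau^2Kd_ST+27\sqrt d\,\mathcal E'T.$$

Substituting the rates proves the theorem. ∎

## E. Proof of Theorem 3: Upper Bounds

All gaps are at most $2\tau$, so the regret never exceeds $2\tau T$. Theorem 1 gives $\tilde O(\sqrt{(\tau^2Kd+\sigma^2d)T})$. Applying it instead with the reward as a one-dimensional mediator gives $\tilde O(\sigma\sqrt{KT})$. This settles the drifting case, and the stationary case when $\Lambda_{\rm stat}=\sigma^2K$.

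Assume now that the environment is stationary and $\Lambda:=\Lambda_{\rm stat}<\sigma^2K$. Then $\sigma\tau d\sqrt K\le\sigma^2K$, which implies

$$\tau^2d^2\le\sigma\tau d\sqrt K\le\Lambda.\tag{6}$$

**Lemma 2.** *Let $\mathcal C\subseteq[K]$, $a_0\in\mathcal C$ and $0<\delta\le\tau$. With $\tilde O(\Lambda/\delta^2)$ pulls of arms in $\mathcal C$, one can estimate every difference $\mu(a)-\mu(a_0)$, $a\in\mathcal C$, so that each estimate has error at most $\delta$ with probability at least $3/4$.*

**Proof sketch.** We sample a few anchor arms, test which other arms are well explained by them, and estimate those arms from the anchors' rewards. Each stage handles half of the remaining arms on average.

### E.1. The Estimator

A *sample of $a$* is the difference between a pull of $a$ and a pull of $a_0$. Its mediator part has some mean $x_a$ and covariance at most $2\tau^2I$. Its reward part has mean $y_a=\theta^\top x_a=\mu(a)-\mu(a_0)$ and variance at most $8\sigma^2$. Every average below uses fresh samples. Put

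$$k=16d,\quad J=\lceil\log_2(16K)\rceil,\quad\kappa^2=\frac{\delta^2}{168J},\quad\rho=\max\{1,\tau\sqrt K/\sigma\}.$$

Start with $\mathcal U=\mathcal C$. Run the following stage $J$ times, stopping early if $\mathcal U$ is empty.

1. Draw $k$ anchors independently and uniformly from $\mathcal U$. Let $G\in\mathbb R^{d\times k}$ have their vectors $x_a$ as columns. Average $\lceil32\tau^2k/\kappa^2\rceil$ samples per column to obtain $\hat G=G+F$. Set $V=\hat G\hat G^\top+\kappa^2I$.
2. For each $a\in\mathcal U$, form two mediator averages $\hat x_a,\hat x'_a$, each from $\lceil416J\tau^2\sqrt d/\kappa^2\rceil$ samples. Accept $a$ if $\hat x_a^\top V^{-1}\hat x'_a\le5$.
3. Form $\hat r\in\mathbb R^k$ by averaging $\lceil8\sigma^2\rho/\kappa^2\rceil$ reward samples per anchor. For each accepted $a$, form a mediator average $\hat x''_a$ from $\lceil2\tau^2\max\{1,d/\rho\}/\kappa^2\rceil$ samples. Output $\hat y_a=(\hat x''_a)^\top V^{-1}\hat G\hat r$ and remove $a$ from $\mathcal U$.

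Arms that are never accepted receive the estimate zero. By (6), the number of pulls is

$$\tilde O\big((\tau^2d^2+\tau^2K\sqrt d+\sigma^2d\rho+\tau^2Kd/\rho)/\delta^2\big)=\tilde O(\Lambda/\delta^2).$$

### E.2. Proof of Lemma 2

We use $\|V^{-1/2}\|\le1/\kappa$ and $\|V^{-1/2}\hat G\|\le1$ throughout. Given the anchors, the columns of $F$ are independent and centered. Hence, for any fixed $\alpha$ with $\|\alpha\|\le1$,

$$\mathbb E\|F^\top\theta\|^2\le\kappa^2/16,\qquad\mathbb E\|F\alpha\|^2\le\kappa^2/16.\tag{7}$$

**The test is accurate.** Condition on $V$ and put $\ell_a=x_a^\top V^{-1}x_a$. The vector $V^{-1/2}(\hat x_a-x_a)$ has covariance at most $uI$, where $u=1/(208J\sqrt d)$. The test statistic therefore has mean $\ell_a$ and variance at most

$$2u\ell_a+du^2\le\frac{2\ell_a+1}{208J}.$$

By Chebyshev's inequality, an arm with $\ell_a\le4$ is rejected with probability at most $1/(16J)$. An arm with $\ell_a>6$ is accepted with probability at most $1/(16J)$.

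**The set $\mathcal U$ empties.** Draw $a$ uniformly from $\mathcal U$, independently of the anchors. Let $X=[G,x_a]$, and let $P=X^\top(XX^\top)^+X$ be the projection onto its row space. The columns of $X$ are exchangeable and $\operatorname{tr}P\le d$. So the last diagonal entry $\xi$ of $P$ exceeds $1/2$ with probability at most $2d/(k+1)\le1/8$.

Suppose $\xi\le1/2$. The identity $XP=X$ gives $x_a=G\alpha$ with $\alpha_i=P_{i,k+1}/(1-\xi)$. The identity $P^2=P$ gives $\|\alpha\|^2=\xi/(1-\xi)\le1$. Thus $x_a=\hat G\alpha-F\alpha$, and

$$\sqrt{\ell_a}\le1+\|F\alpha\|/\kappa.$$

By (7), $\ell_a\le4$ except with probability $1/16$. Altogether, $a$ is rejected with probability less than $1/2$. Hence $\mathbb E|\mathcal U|$ at least halves in each stage, and $\mathcal U$ is nonempty at the end with probability at most $1/16$.

**Accepted arms are estimated well.** Condition on everything before step 3, and suppose $\ell_a\le6$. The estimate has mean $x_a^\top\bar\theta$, where

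$$\bar\theta=V^{-1}\hat GG^\top\theta=(I-\kappa^2V^{-1})\theta-V^{-1}\hat GF^\top\theta.$$

Put $\zeta=\kappa+\|F^\top\theta\|$. Then $|x_a^\top(\bar\theta-\theta)|\le\sqrt6\,\zeta$ and $\|\bar\theta\|\le\zeta/\kappa$.

The errors of $\hat r$ and $\hat x''_a$ are independent and centered. Their covariances are at most $v_1I$ and $v_2I$, where $v_1=\kappa^2/\rho$ and $v_2=\kappa^2\min\{1,\rho/d\}$. Since $\|V^{-1}\hat G\|_F^2\le d/\kappa^2$,

$$\mathrm{Var}(\hat y_a)\le v_1\ell_a+v_2\|\bar\theta\|^2+v_1v_2d/\kappa^2\le7\kappa^2+\zeta^2.$$

The conditional mean squared error is thus at most $7\kappa^2+7\zeta^2$, which has expectation at most $21\kappa^2$ by (7). Summing over stages, the probability that $a$ is accepted with $\ell_a\le6$ and error above $\delta$ is at most $21J\kappa^2/\delta^2=1/8$.

The total failure probability for each arm is at most $1/16+1/16+1/8=1/4$. ∎

### E.3. Elimination

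Use phases $n=1,2,\dots$ with accuracies $\delta_n=2^{1-n}\tau$. In each phase, repeat Lemma 2 on the active arms $C\log(KT)$ times, with a common reference arm, and take medians. Discard the arms whose median is more than $2\delta_n$ below the largest.

With probability at least $1-1/T$, all medians in all completed phases are accurate. The best arm then survives, and every arm played in phase $n$ has gap at most $8\delta_n$. The regret is at most

$$2\tau+\sum_n8\delta_n\min\{T,\tilde O(\Lambda)/\delta_n^2\}=\tilde O(\sqrt{\Lambda T}).\qquad∎$$

## F. Proof of Theorem 3: Lower Bounds

Call a quantity $\Lambda$ *forced* if the minimax regret is at least $c\min\{\tau T,\sqrt{\Lambda T}\}$. A sum of boundedly many forced quantities is forced. It therefore suffices to treat each term, capped at $\sigma^2K$, separately. Only Section F.5 uses drift.

### F.1. The Classical Terms

Consider $k\ge2$ Gaussian arms of variance $v$. One has mean $\Delta\le\frac14\sqrt{vk/T}$ and the others have mean zero. Compare with the all-zero model by Pinsker's inequality, as in Auer et al. (2002). Averaged over its position, the good arm is pulled at most

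$$\frac Tk+\frac{T\Delta}2\sqrt{\frac T{kv}}\le\frac{5T}8$$

times in expectation. So some position gives regret at least $3\Delta T/8$.

Taking $M=Re_1$, $\theta=e_1$, $k=K$, $v=\tau^2/2$ and $\Delta\le\tau/2$ shows that $\tau^2K$ is forced.

For $d\ge2$, take $k=\min\{d,K\}$, $M=\tau e_{\min\{a,k\}}$, $\theta=(\Delta/\tau)e_j$, $v=\sigma^2$ and $\Delta\le\tau$. For $d=1$, use two types of arm with $M=\pm\tau$, and $\theta=\pm\Delta/(2\tau)$. This shows that $\sigma^2\min\{d,K\}$ is forced.

These bounds prove the theorem if $K<8$ or $d<32$. Assume from now on that $K\ge8$ and $d\ge32$.

### F.2. A Common Reduction

Put $s=\tau/4$ and $m=\lfloor4T/K\rfloor\le T/2$. Draw $v\sim N(0,I/d)$ and set $\theta=v/2$. A pull with mediator mean $\gamma$ returns

$$M=\gamma+U,\qquad R=\theta^\top M-\theta^\top U+\zeta=\theta^\top\gamma+\zeta.$$

Here $U$ is centered Gaussian with covariance $s^2I$ (or smaller, in F.5), and $\zeta\sim N(0,\sigma^2/4)$ is independent of it. Assumptions 1 and 2 hold whenever $\|v\|^2\le2$ and $\|\gamma\|\le3s$.

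In each construction, $\Delta\le s$, and $\mathbb P_j$ is a mixture of environments in which arm $j$ has mean reward $\Delta\|v\|^2/2$. There is also a reference law $\mathbb P_0$ that does not depend on $j$. We verify two conditions.

- **(i)** With probability at least $3/4$, the environment drawn under $\mathbb P_j$ satisfies the assumptions, and arm $j$ beats every other arm by at least $\Delta/8$.
- **(ii)** The history, stopped before the outcome of pull $m+1$ of arm $j$, has laws under $\mathbb P_j$ and $\mathbb P_0$ that are within total variation $1/4$.

These conditions imply regret at least $\Delta T/64$. To see this, let $T_j$ count the pulls of arm $j$, and choose $j$ with $\mathbb E_0T_j\le T/K$. Markov's inequality gives $\mathbb P_0(T_j\le m)\ge3/4$, so $\mathbb P_j(T_j\le m)\ge1/2$ by (ii). Hence some environment as in (i) has $T_j\le T/2$ with probability at least $1/4$.

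Two facts are used repeatedly. By Chebyshev's inequality, $\|v\|^2\in[1/2,2]$ with probability at least $1-8/d\ge3/4$. Also, changing the mean of the first $m$ rewards of arm $j$ to zero costs KL divergence at most

$$\frac{m\Delta^2\,\mathbb E\|v\|^4}{2\sigma^2}\le\frac{m\Delta^2}{\sigma^2}.\tag{8}$$

We always make (8) a small constant. By Pinsker's inequality, it remains to show that the total variation is small after this change.

### F.3. The Term $\tau^2K\sqrt d$

Under $\mathbb P_j$, arm $j$ has mediator mean $\Delta v$ and the other arms have mean zero. Under $\mathbb P_0$, all means are zero. Condition (i) holds.

After the change (8), the two laws differ only in the first $m$ mediators of arm $j$. These are jointly Gaussian, and their deviations from their average have the same law in both cases. The covariance of the average is multiplied by $1+u$, where $u=m\Delta^2/(ds^2)$. The divergence is

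$$\frac d2\big(u-\log(1+u)\big)\le\frac{du^2}4.$$

Thus (ii) holds for $\Delta^2=c\min\{\tau^2,\ \sigma^2K/T,\ \tau^2K\sqrt d/T\}$. This shows that $\min\{\sigma^2K,\tau^2K\sqrt d\}$ is forced.

### F.4. The Term $\sigma\tau d\sqrt K$

If $d<C\log K$, this term is at most $C(\sigma^2+\tau^2K)\log K$, and F.1 suffices. Assume $d\ge C\log K$.

Draw independent $v_0,\dots,v_K\sim N(0,I/d)$, and give arm $a$ the mediator mean $\Delta v_a$. Under $\mathbb P_j$, for $0\le j\le K$, set $v=v_j$. Fix $j\ge1$. By Gaussian tail bounds, with probability at least $3/4$ all $\|v_a\|^2$ lie in $[1/2,2]$ and $v_j^\top v_a\le1/4$ for all $a\ne j$. This gives (i).

Set the mean reward of arm $j$ to zero under both laws. The bound (8) applies under $\mathbb P_0$ too, because $\mathbb E(v_0^\top v_j)^2=1/d$. Let $Y$ be the first $m$ mediators of arm $j$, which have the same law in both cases. Gaussian conditioning gives $v_j=y+v'$, where

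$$y=\mathbb E[v_j\mid Y]\sim N(0,\varrho I/d),\qquad \varrho=\frac u{1+u}\le\frac{m\Delta^2}{ds^2},$$

and $v'$ is independent of $Y$. Let $y'$ be an independent copy of $y$.

Both stopped histories can now be generated from $(Y,v',y',(v_a)_{a\in[K]\setminus\{j\}})$. We use $\theta=(y+v')/2$ for $\mathbb P_j$ and $\theta=(y'+v')/2$ for $\mathbb P_0$. Given these variables, only the mean rewards of the arms $a\ne j$ differ. By the chain rule and convexity, the divergence is at most

$$\frac{T\Delta^2}{2\sigma^2}\,\mathbb E\max_{a\ne j}\big((y-y')^\top v_a\big)^2\le\frac{CT\Delta^2\varrho\log K}{\sigma^2d}\le\frac{C'(T\Delta^2)^2\log K}{\sigma^2\tau^2d^2K}.$$

Thus (ii) holds for $\Delta^2=c\min\{\tau^2,\ \sigma^2K/T,\ \sigma\tau d\sqrt{K/\log K}/T\}$. This forces the required term up to a logarithm.

### F.5. The Term $\tau^2Kd$ under Drift

We let $v$ point toward the endpoint of a pure-noise random walk. Given $v$, the walk has a drift. Averaged over $v$, it is still pure noise.

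Take $\mathbb P_0$ and the arms $a\ne j$ as in F.3. Put

$$n=\big\lceil C\max\{m,\ d,\ md\tau^2/\sigma^2\}\big\rceil,\qquad\Delta=s\sqrt{d/n}.$$

Then $\Delta\le s$, and (8) is at most $1/C$.

**The bridge.** Let $X_i$ be a random walk with $N(0,s^2I)$ steps. Then $v=X_n/(n\Delta)$ has law $N(0,I/d)$. Given $v$ and the first $i$ steps, the next step has law

$$N\Big(\Delta v-\beta_i,\ s^2\Big(1-\frac1{n-i}\Big)I\Big),\qquad\beta_i=\frac{X_i-i\Delta v}{n-i}.\tag{9}$$

Given $v$, the sequence $\beta_i$ is a centered martingale. For $i\le m$, its covariance is

$$\frac{s^2i}{n(n-i)}I\preceq\frac{2s^2m}{n^2}I.$$

By construction, averaging the bridge law over $v$ gives exactly the mediator law of $\mathbb P_0$.

**The environment.** Let $X_i$ now be the sum of the first $i$ mediators of arm $j$, and let $\beta_i^\perp$ be the component of $\beta_i$ orthogonal to $v$. For $i<m$, pull $i+1$ of arm $j$ follows (9) with $\beta_i$ replaced by $\beta_i^\perp\mathbf 1\{\|\beta_i^\perp\|\le s\}$. Later pulls have mediator law $N(\Delta v,s^2I)$.

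The mean reward of arm $j$ is always $\Delta\|v\|^2/2$. When $\|v\|^2\le2$, its mediator mean has norm at most $3s$. Hence (i) holds.

**Comparison.** Condition on $v$ and pass from the bridge to the environment in two steps.

First replace $\beta_i$ by $\beta_i^\perp$. This changes each mean in one direction only, so the divergence from the bridge law is at most

$$\sum_{i<m}\frac{\mathbb E\|\beta_i-\beta_i^\perp\|^2}{s^2}\le\frac{2m^2}{n^2}.$$

The components orthogonal to $v$ still follow the bridge law after this step.

Next insert the indicator. By Doob's maximal inequality, it changes the process with probability at most $\mathbb E\|\beta_m^\perp\|^2/s^2\le2md/n^2$.

Both errors are small when $C$ is large, so (ii) holds. Finally,

$$\Delta^2\ge c\min\{\tau^2,\ \sigma^2K/T,\ \tau^2Kd/T\}.$$

Thus $\min\{\sigma^2K,\tau^2Kd\}$ is forced under drift, which completes the proof of Theorem 3. ∎
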